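\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{times,amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\def\R{\mathbb{R}}
\def\nn{\mathbf{n}}
\def\II{\mathrm{II}}
\def\eps{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\LARGE \bf Perimeter-defense Game against an Aerial Intruder on Convex Bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the game in which defenders of unit speed move on the surface of a convex body in $\R^n$, while a flying intruder of speed $\nu\le1$ tries to land far from all of them. Racing the defenders to a fixed landing point gives a lower bound on the value. A lone defender cannot always meet this bound, because shortest paths on a closed surface are not unique. We prove that, on every convex body, $n$ defenders who start together meet it exactly, whereas $n-1$ may not. The same holds for $n$ defenders launched from suitable points of any closed set of bases. For a lone defender on a smooth body, we give the value and the winning regions explicitly, in terms of geodesics that need not be shortest. This second result assumes that $\nu$ is below a positive threshold, which depends on the body and tends to $1$ as the body approaches a ball in $C^3$. Both proofs obtain feedback strategies from a min-max over families of routes.
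\end{abstract}

\section{Introduction}
Target-guarding games go back to Isaacs \cite{isaacs}, whose geometric method compares the times at which the players can reach each point. In free Euclidean space this comparison decides the game against a slower intruder \cite{dorothy,ivanov}. Convexity also limits the useful size of a team: for a convex target, at most $n$ defenders are needed in $\R^n$ \cite{yan,zhao}.

In perimeter defense, the defenders must stay on the boundary of the target. Shishika and Kumar solved the planar games with one and two defenders, on a circle \cite{local} and on convex curves \cite{convex}. Abel et al.\ \cite{abel} study a related game with the opponent inside a polygon or polyhedron, where comparing arrival times gives the critical speed ratio up to a constant factor.

Lee, Shishika and Kumar \cite{lee} brought perimeter defense into three dimensions. Their defender moves on a hemisphere, their intruder stays on the ground, and both head for the breaching point that maximizes the difference of arrival times. They name the game against an aerial intruder as the eventual goal. The follow-up works \cite{lee2,lee3} keep the hemisphere and the ground intruder.

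This paper considers an aerial intruder and a general convex body. The main obstacle is that a defender may have several shortest paths to the best breaching point. Once it commits to one, the intruder can aim elsewhere and gain. This happens on every smooth body (Remark~\ref{rem:gap}). Sending one defender along each path does not obviously help, since the breaching point moves and each defender may meet the same dilemma again. We show that one initial split into $n$ defenders is enough.

The contributions of the paper are
(i) the exact value for $n$ defenders who start together, or at suitably chosen points of a given set of bases, on every convex body in $\R^n$ and for every $\nu\le1$, with a proof that $n$ cannot be lowered; and
(ii) the exact value for one defender, from every initial state, on every smooth convex body $K$ when $\nu$ is below a threshold $\nu_K>0$. The threshold is $1$ for a ball and close to $1$ for nearly round bodies.

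Our method is a topological min-max, of the kind used for variational solutions of Hamilton--Jacobi equations \cite{chaperon,wei}. Bernard \cite{bernard} showed that, for semiconcave data and short times, such solutions are semiconcave and bound the viscosity solution from above. Condition (H) below plays the role of his entropy condition. Here convexity of the target gives a lower bound on Morse indices, which yields semiconcavity with no restriction on time. The index bound is a curved version of the concavity of the difference of squared arrival times, used for example in \cite{zhao}.

Section II formulates the game. Section III states the theorems and builds the strategies, and Section IV proves their optimality. Section V gives examples, and Section VI concludes.

\section{Problem Formulation}
Let $K\subset\R^n$, $n\ge2$, be compact and convex with nonempty interior. Its surface $S$ has intrinsic distance $d$ and intrinsic diameter $\Delta$. We call $K$ \emph{smooth} if $S$ is $C^\infty$. The \emph{shadow} $\pi(A)$ is the point of $K$ nearest to $A$, and $h(A)=|A-\pi(A)|$. The map $\pi$ is $1$-Lipschitz and $h$ is convex.

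The state is $z=(A,D_1,\dots,D_N)$. The intruder starts at $A\notin K$ and moves in $\R^n$ with speed at most $\nu\in(0,1]$. The defenders $D_i$ move on $S$ with speed at most $1$ and may coincide. The game ends at the first time $t_f$ with $A(t_f)\in K$, and the \emph{payoff} is
\[
\min_i d\big(D_i(t_f),A(t_f)\big),
\]
or $0$ if the intruder never lands. The intruder maximizes the payoff and wins if it is positive.

A defender strategy maps intruder paths to defender paths nonanticipatively. An intruder strategy has a sampling period $\tau>0$ and chooses the motion on $[j\tau,(j+1)\tau]$ from the play up to time $j\tau$. Two such strategies determine a unique play. The game has \emph{value} $V$ if the defenders can guarantee a payoff at most $V$, and the intruder can guarantee at least any number below $V$.

\begin{lemma}[Limits]\label{lem:limit}
Let convex bodies $K_j\supset K$ converge to $K$. Let $\nu_j\le\nu$, $\nu_j\to\nu$, $z_j\to z$, $\rho_j\to\rho$ and $t_j\to\infty$. Suppose that in the game $(K_j,\nu_j,z_j)$ the defenders can guarantee $\rho_j$ against all paths landing by time $t_j$. Then they can guarantee $\rho$ in the game $(K,\nu,z)$.
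\end{lemma}
\begin{proof}
Given an intruder path from $A$, let a virtual intruder fly from $A_j$ to $A$ and then follow that path, slowed by the factor $\nu_j/\nu$. Apply the $j$th strategy and project its response to $S$ by $\pi$. This gives a nonanticipative map into the compact space of $N$-tuples of $1$-Lipschitz paths in $S$. By Tychonoff's theorem these maps have a pointwise cluster point, which is a strategy from $z$.

If the real path lands at time $t_f$, the virtual landing times and points tend to $t_f$ and $A(t_f)$. Since $\pi$ does not increase lengths, the payoff is at most $\rho$.
\end{proof}

\section{Candidate Strategies}
This section states the two results and then constructs the function from which the strategies are derived.

\subsection{Objective function}
A point $B\in S$ is \emph{visible} if the segment $[A,B]$ misses the interior of $K$. For a nonempty closed set $Z\subset S$ of bases, the \emph{race margin} is
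\begin{equation}\label{eq:p}
p(A,Z)=\max_{B\text{ visible}}\Big(d(Z,B)-\frac{|A-B|}{\nu}\Big).
\end{equation}
This is the objective of \cite{lee}, written for our setting. Against any number of defenders starting in $Z$, the intruder guarantees $p^+=\max(p,0)$ by flying straight at a maximizer $B$. If it touches $K$ earlier, the rest of the segment lies in $S$, so the point of contact is also a maximizer.

\begin{theorem}[Teams]\label{thm:team}
(a) Let $K$ be any convex body in $\R^n$ and $0<\nu\le1$. For every $A\notin K$ and nonempty closed $Z\subset S$ there are $D_1,\dots,D_n\in Z$, not necessarily distinct, such that the game from $(A,D_1,\dots,D_n)$ has value $p^+(A,Z)$.

(b) Let $K$ be smooth, $\nu<1$, and let $Z$ be the set of positions of any $N$ defenders. Suppose $p\ge0$ and that \eqref{eq:p} has a maximizer to which each nearest defender has only one shortest path. Then the value is $p$.

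(c) For every $n\ge2$ and $0<\nu\le1$, part (a) fails for $n-1$ defenders on the regular simplex, with $Z$ a single point.
\end{theorem}

Thus, in $\R^3$, a team made of groups of three, each group starting at one point, wins exactly when $p\le0$. The hypothesis of (b) concerns only the initial state. Shortest paths may cease to be unique during play.

\subsection{Optimal breaching point}
Unless stated otherwise, $K$ is now smooth and $\nu<1$. Let $\nn$ be the outward normal at $B$, $P_B$ the tangential projection, and $\II\ge0$ the second fundamental form. For a \emph{tolerance} $\rho\ge0$ put
\begin{gather*}
L=|A-B|,\quad u=(B-A)/L,\quad s=-\ip{u}{\nn},\\
T=\rho+L/\nu,\qquad \sigma=\sqrt{1-\nu^2}.
\end{gather*}
Here $s$ is the sine of the approach angle, and $B$ is visible exactly when $s\ge0$.

\begin{definition}
An \emph{extremal} for $(A,D,\rho)$ is a geodesic $\gamma:[0,T]\to S$ of constant speed $\theta\ge0$, not necessarily shortest, from $D$ to a visible point $B$, with $T=\rho+L/\nu$ and
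\begin{equation}\label{eq:snell}
\nu\dot\gamma(T)=P_Bu .
\end{equation}
It is \emph{feasible} if $\theta\le1$, or equivalently $s\ge\sigma$. We write $v=\dot\gamma(0)$ and $e=\dot\gamma(T)$.
\end{definition}

\begin{theorem}[One defender]\label{thm:one}
For every smooth convex body $K$ there is $\nu_K\in(0,1]$ with the following property. If $N=1$ and $0<\nu<\nu_K$, the game from every state has the value
\[
V=\min\{\rho\ge0:(A,D,\rho)\text{ has a feasible extremal}\}.
\]
In particular, the defender wins if and only if
\begin{equation}\label{eq:win}
D=\exp_B\big(\nu^{-2}P_B(A-B)\big)
\end{equation}
for some $B$ with $s\ge\sigma$. If $V>0$, the minimum is attained by an extremal of unit speed. One can take $\nu_K=1$ for a ball, and $\nu_K\to1$ as $K$ tends to a ball in $C^3$.
\end{theorem}

We record three geometric facts. First, on $S$ we have $\nabla L=P_Bu$ and $|\nabla L|^2=1-s^2$. Differentiating $sL=\ip{A-B}{\nn}$ gives
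\begin{equation}\label{eq:flow}
\ip{\nabla s}{\nabla L}=-\II(\nabla L,\nabla L)-s(1-s^2)/L .
\end{equation}
So the flow of $-\nabla L$ preserves visibility, and it increases any positive $s$ towards $1$. Since $s=1$ only at $\pi(A)$, the set $\{s\ge\sigma/2\}$ is connected. Also $h\ge sL$, because the tangent plane at $B$ supports $K$.

Second, along a geodesic with velocity $\xi$ we have $(L^2)''=2|\xi|^2+2sL\,\II(\xi,\xi)$. At visible points this gives $L''\ge0$ and
\begin{equation}\label{eq:convex}
(T^2)''\ge2|\xi|^2/\nu^2 .
\end{equation}

Third, let $g:[0,1]\to S$ be a geodesic of length $\ell$ ending at $B$. Extend a tangent vector $\xi$ at $B$ to a parallel field $\xi(t)$, and put $g_\xi(t)=\exp_{g(t)}(t\xi(t))$. Since $S$ has nonnegative sectional curvature, the variation formulas \cite{milnor} give
\begin{equation}\label{eq:second}
\int_0^1|\dot g_\xi|^2\le\ell^2+2\ip{\dot g(1)}{\xi}+|\xi|^2+O(|\xi|^3).
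\end{equation}

\subsection{Candidate strategy}
Fix $\delta\in(0,1)$ and $\eps>0$, and put $k=n-1$. Let $Y$ be the compact set of $y=(z,\rho)$ with $\delta\le h(A)\le3/\delta$ and $0\le\rho\le1/\delta$. Let $\bar T$ be the maximum of $T$ on $Y\times S$. Choose:
\begin{itemize}
\item a smooth, concave, nondecreasing $\psi$ with $\psi(E)=E$ for $E\le\bar T^2+2$, constant for $E\ge\bar T^2+4$;
\item a smooth nonincreasing $\chi$, equal to $2\bar T+3$ for $s\le\sigma/4$ and to $0$ for $s\ge\sigma/2$;
\item an integer $m\ge2$ with $m\,\mathrm{inj}(S)^2>\bar T^2+4$, where $\mathrm{inj}$ is the injectivity radius.
\end{itemize}

A \emph{route} of defender $i$ is a sequence $D_i=x_0,x_1,\dots,x_m=B$ in $S$. Its energy is
\[
E_i=m\sum_j d(x_{j-1},x_j)^2\ge d(D_i,B)^2 .
\]
Sampling a curve $g:[0,1]\to S$ at the times $j/m$ gives a route of energy at most $\int|\dot g|^2$. A point of the closed manifold $X=S\times(S^{m-1})^N$ specifies an endpoint $B$ and one route to it for each defender. On $X$ define
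\begin{align*}
\Theta&=-\eps\log\Big(\frac1N\sum_i\exp(-\psi(E_i)/\eps)\Big),\\
F_y&=\Theta-(T+\chi(s))^2 .
\end{align*}
By the choice of $m$, $F$ is smooth in $(y,x)$. As a function of the energies, $\Theta$ is concave and vanishes at $0$. With $\lambda_i=\partial\Theta/\partial E_i\ge0$, we have
\begin{gather}
\min_i\psi(E_i)\le\Theta\le\min_i\psi(E_i)+\eps\log N,\label{eq:soft}\\
\sum_i\lambda_i\le1,\qquad\sum_i\lambda_iE_i\le\Theta .\label{eq:weights}
\end{gather}
Put $a=-\bar T^2-2$ and $\eta=\sigma^2\delta^2/2$. Then $F_y<a-1$ where $s\le\sigma/4$, and $F_y\ge a+2$ where $s\ge\sigma/2$.

All chains below are singular chains modulo $2$. Consider a $k$-chain in $X$ with boundary in $\{F_y<a\}$. Its image under the endpoint map $X\to S$ has boundary outside the connected set $\{s\ge\sigma/2\}$. It therefore has the same local degree at every point of that set.

\begin{definition}
A \emph{plan} is such a chain of degree $1$. Let $c(y)$ be the infimum, over all plans, of the maximum of $F_y$ on the plan.
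\end{definition}

A plan generalizes a choice of routes that depends continuously on $B$. For example, $S\times\{\text{point}\}$ is a plan. Every plan contains a point with $B=\pi(A)$, so
\begin{equation}\label{eq:foot}
c(y)\ge\min_i\psi\big(d(D_i,\pi(A))^2\big)-(\rho+h/\nu)^2\ge a+2 .
\end{equation}
The candidate strategy sends each defender along its route at a suitable critical point of $F_y$ with value $c(y)$.

\section{Optimality Proof}
We first show that one critical point controls $c$ in all directions. We then prove Theorem~\ref{thm:team}(a),(b) and Theorem~\ref{thm:one}.

\subsection{Semiconcavity}
\begin{lemma}[Index bound]\label{lem:index}
Let $y\in Y$, and let $x$ be a critical point of $F_y$ with value in $[a-1,\eta]$. Then $s>\sigma/2$, and the Hessian at $x$ has at least $k$ negative eigenvalues. Each route with $\lambda_i>0$ samples a geodesic of length $\ell_i=\sqrt{E_i}$. If $v_i$ is its initial velocity when it is run in time $T$, then
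\begin{equation}\label{eq:grad}
\nabla_AF=\frac{2Tu}{\nu},\quad\nabla_{D_i}F=-2T\lambda_iv_i,\quad\partial_\rho F=-2T .
\end{equation}
\end{lemma}
\begin{proof}
If $\lambda_i>0$, the steps of route $i$ are shorter than $\mathrm{inj}(S)$. Criticality in its interior vertices makes it an evenly sampled geodesic, and $|\nabla_BE_i|=2\ell_i$.

Put $\tilde T=T+\chi(s)\ge\delta$. Criticality in $B$, \eqref{eq:weights} and the Cauchy--Schwarz inequality give
\[
\tilde T|\nabla\tilde T|\le\sum\lambda_i\ell_i\le\sqrt\Theta\le\sqrt{\tilde T^2+\eta}.
\]
Since $F_y(x)\ge a-1$, we have $s>0$. By \eqref{eq:flow} and $\chi'\le0$, $|\nabla\tilde T|\ge|\nabla L|/\nu$. Hence $1-s^2\le\nu^2+\sigma^2/2$, so $s>\sigma/2$. Thus $\chi$ vanishes near $x$, and \eqref{eq:grad} follows by differentiation.

Move $B$ to $\exp_B\xi$, vary the routes with $\lambda_i>0$ as in \eqref{eq:second}, and fix the other interior vertices. By concavity, $\Theta$ grows by at most the $\lambda_i$-weighted sum of the changes in energy. The linear terms cancel at a critical point. So \eqref{eq:convex} and \eqref{eq:second} bound the change in $F_y$ above by
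\[
-(\nu^{-2}-1)|\xi|^2+O(|\xi|^3).
\]
This gives $k$ negative directions.
\end{proof}

In particular, $F_y$ has no critical value in $[a-1,a+1]$. Fix a Riemannian metric on $X$. By compactness there are $\mu>0$ and $r_0\in(0,1/4)$, independent of $y\in Y$, such that every smooth $G$ within $C^2$-distance less than $r_0$ of $F_y$ has two properties:
\begin{itemize}
\item it has no critical value in $[a-1,a+1]$;
\item at each critical point with value in $[a,\eta]$, its Hessian has at least $k$ eigenvalues at most $-\mu$.
\end{itemize}
Call such a $G$ \emph{nearby}, and define its plans and $c(G)$ as above, with the degree taken at $\pi(A)$.

The gradient flow pushes the boundary of any plan below the level $a-1/2$ without changing its maximum or degree. It is then a plan for every other nearby function. Hence
\[
|c(G)-c(G')|\le\|G-G'\|_\infty
\]
for nearby $G,G'$, and $c$ is Lipschitz on $Y$. The gradient flow also shows that $c(G)$ is a critical value of $G$.

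\begin{lemma}[Filling]\label{lem:fill}
If $G$ is nearby and $a<t\le\eta/2$, then $H_{k-1}(\{G<t\},\{G<a\})=0$.
\end{lemma}
\begin{proof}
A relative cycle has compact support. So it lies in a smaller pair $(\{\tilde G\le\tilde t\},\{\tilde G\le\tilde a\})$, where $\tilde G$ is a nearby Morse approximation of $G$ and $\tilde t,\tilde a$ are regular values just below $t,a$. Up to homotopy, this pair is built by attaching cells of dimension at least $k$ \cite[\S3]{milnor}. The cycle therefore bounds.
\end{proof}

\begin{lemma}[Supporting point]\label{lem:support}
There are $C,r>0$, depending on $\delta$ and $\eps$, with the following property. For each $y\in Y$ with $c(y)\le\eta/4$, the function $F_y$ has a critical point $x$ with $F_y(x)=c(y)$ and
\begin{equation}\label{eq:support}
c(y')\le F_{y'}(x)+C|y'-y|^2
\end{equation}
for all $y'\in Y$ with $|y'-y|<r$.
\end{lemma}
\begin{proof}
\emph{Step 1: a nondegenerate level.} Let $G_t$, $0\le t\le1$, be a smooth path of nearby functions with $c(G_t)<\eta/2$. Fix $t_0$, write $G=G_{t_0}$ and $c_0=c(G)$, and suppose that all critical points of $G$ at level $c_0$ are nondegenerate.

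For small $b>0$, the group $H_k(\{G<c_0+b\},\{G<c_0-b\})$ is generated by the descending discs of those with index $k$. By Lemma~\ref{lem:fill}, each disc can be completed, by a chain in $\{G<c_0-b\}$, to a cycle relative to $\{G<a\}$. By the exact sequence of the triple, $H_k(\{G<c_0+b\},\{G<a\})$ is generated by the completed discs and by cycles in $\{G<c_0-b\}$. By the definition of $c_0$, the latter have degree $0$, while some class has degree $1$. So one completed disc is a plan. Let $x$ be its critical point.

This chain remains a plan for $t$ near $t_0$. The maximum $M(t)$ of $G_t$ on it satisfies $M(t)\ge c(G_t)$, with equality at $t_0$. At $t_0$ the maximum is attained only at $x$. The disc is tangent there to the negative eigenspace, on which the Hessian is at most $-\mu$. By the implicit function theorem $M$ is smooth near $t_0$, and
\begin{align*}
M'(t_0)&=\partial_tG(x),\\
M''(t_0)&\le|\partial_t^2G(x)|+|\nabla\partial_tG(x)|^2/\mu .
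\end{align*}

\emph{Step 2: a generic path.} Cerf's theorem \cite{cerf} says that a smooth path of functions on a closed manifold can be $C^\infty$-approximated by one of the following kind. Each $G_t$ is Morse, except at finitely many times. At such a time there is exactly one degenerate critical point, and no other critical point has its value. This point is a birth or a death: for times on one side, there is no critical point near it.

On such a path $c(G_t)$ is continuous and always critical, so it never equals the value of a degenerate point. Step 1 therefore applies at every time. Let $Q$ be the maximum of $|\partial_t^2G|+|\nabla\partial_tG|^2/\mu$. At every point, $c(G_t)-Qt^2/2$ is touched from above by a smooth function whose second derivative there is nonpositive. So it is concave, and
\[
c(G_1)\le c(G_0)+\partial_tG_0(x)+Q/2
\]
for some critical point $x$ of $G_0$ at level $c(G_0)$.

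\emph{Step 3: the limit.} Choose a $C^2$-small $g$ such that $F_y+g$ is Morse with distinct critical values. Let $x_g$ be its unique critical point at level $c(F_y+g)$. For $y'$ close to $y$, apply Step 2 to approximations of the path $(1-t)F_y+tF_{y'}+g$. In the limit,
\[
c(F_{y'}+g)\le(F_{y'}+g)(x_g)+\frac{\|\nabla(F_{y'}-F_y)\|_\infty^2}{2\mu}.
\]
The point $x_g$ does not depend on $y'$. Let $g\to0$, and take a limit point $x$ of the $x_g$.
\end{proof}

We call such an $x$ a \emph{supporting point} at $y$. Since $C$ and $r$ are fixed, limits of supporting points are supporting points.

\subsection{Winning region of a team}
\begin{lemma}[Defender strategy]\label{lem:def}
Suppose that $c(z,\rho)\le\eps\log N$ for all small $\delta$ and, given $\delta$, all small $\eps$. Then the defenders can guarantee $\rho$ from $z$.
\end{lemma}
\begin{proof}
Fix $\delta$, and let the defenders sample the state with period $\tau<\delta$. If $c<0$ they stand still, and $c\le O(\tau)$ at the next sample. If $0\le c\le\eta/4$ they choose a supporting point. Each defender with $\lambda_i\ell_i>0$ then moves at unit speed along the geodesic in the direction $v_i$. By \eqref{eq:grad} and \eqref{eq:support}, whatever the intruder does, $c$ grows by at most
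\begin{equation}\label{eq:drift}
2\tau\Big(T-\sum\lambda_i\ell_i\Big)+O(\tau^2).
\end{equation}

At the supporting point, $T^2\le\Theta\le\bar T^2+1$. By \eqref{eq:soft}, every $E_i$ is at least $T^2-\eps\log N$, and some $E_i$ is at most $\bar T^2+1$. Since $\psi'=1$ up to $\bar T^2+2$, the formula for $\Theta$ gives $\sum\lambda_i\ge1-N\exp(-1/\eps)$. So the bracket in \eqref{eq:drift} is at most $o(1)$ as $\eps\to0$, uniformly on $Y$. Choosing $\eps$ and then $\tau$ small keeps $c\le\eta/4$ until time $1/\delta$ or the first sample with $h<2\delta$, whichever comes first.

At that sample, \eqref{eq:foot} puts some defender within $\rho+3\delta/\nu$ of the shadow. This defender goes to the shadow's current position and then retraces the shadow's path. The shadow has speed at most $\nu$, so their distance never exceeds $\rho+3\delta/\nu$. This bounds the payoff for all landings by time $1/\delta$. Let $\delta\to0$ and use Lemma~\ref{lem:limit}.
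\end{proof}

The next lemma turns a first-order condition at one point into a guarantee against every maneuver.

\begin{lemma}[Balanced paths]\label{lem:balance}
Let $B$ be visible, with $\ell=\min_id(D_i,B)\le T$. For some of the defenders at distance $\ell$, choose one shortest path to $B$ each. Let $e_i$ be their final velocities when they are run in time $T$. If $P_Bu/\nu$ is a convex combination of the $e_i$, the defenders can guarantee $\rho$.
\end{lemma}
\begin{proof}
Write $\nabla T=P_Bu/\nu=\sum\alpha_ie_i$. Since $|e_i|\le1$, we have $s\ge\sigma$. Put $f_0=\ell^2-T^2\in(a,0]$.

Move the endpoint to $\exp_B\xi$, vary the chosen paths as in \eqref{eq:second}, and give the other defenders fixed interior vertices. By \eqref{eq:soft}, $\Theta\le\sum\alpha_iE_i+\eps\log N$. With \eqref{eq:convex} and \eqref{eq:second} this yields
\[
F_y\le f_0+\eps\log N-\tfrac12(\nu^{-2}-1)|\xi|^2
\]
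on a small disc of vectors $\xi$, whose radius does not depend on $\eps$. For small $\eps$, the boundary of this disc lies in $\{F_y<f_0\}$. By Lemma~\ref{lem:fill}, a chain in $\{F_y<f_0\}$ completes the disc to a cycle relative to $\{F_y<a\}$.

Every route to $B$ has energy at least $\ell^2$, so $F_y\ge f_0$ at all points of $X$ with endpoint $B$. The added chain contains no such point. The degree at $B$ is therefore that of the disc, which is $1$. So $c(z,\rho)\le\eps\log N$, and Lemma~\ref{lem:def} applies.
\end{proof}

\smallskip\noindent\emph{Proof of Theorem~\ref{thm:team}(a),(b).}
The intruder guarantees $p^+$, so we need only the defenders' side. First let $K$ be smooth and $\nu<1$. Put $\rho=p^+$ and $f=d(Z,\cdot)^2-T^2$. Then $f\le0$ on the visible set. Let $B$ maximize $f$ there.

Along the flow of $-\nabla L$ from $B$, the term $T^2$ falls at the rate $2T|\nabla L|^2/\nu$, while $d(Z,\cdot)^2$ falls at a rate at most $2T|\nabla L|$. The flow preserves visibility, so maximality forces $|\nabla L|\le\nu$. Thus $s\ge\sigma$, and $B$ is a local maximum of $f$ on $S$.

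Let $\mathcal E$ be the compact set of final velocities of shortest paths from $Z$ to $B$, run in time $T$. By the first variation formula, the derivative of $f$ in any direction $\xi$ is
\[
2T\min_{e\in\mathcal E}\ip{e-\nabla T}{\xi}\le0 .
\]
So $\nabla T$ lies in the convex hull of $\mathcal E$. The tangent space has dimension $n-1$, so by Carath\'eodory's theorem $n$ elements of $\mathcal E$ suffice. Place a defender at the start of each of these paths and apply Lemma~\ref{lem:balance}.

In (b), the given maximizer of \eqref{eq:p} has $f=0$, so it can serve as $B$. Each nearest defender contributes one element to $\mathcal E$, and Lemma~\ref{lem:balance} applies to the given team.

For general $K$ and $\nu\le1$, put the origin inside $K$. Choose smooth convex bodies with $K\subset K_j\subset(1+1/j)K$, and let $\nu_j=(1-1/j)\nu$. Let $\varphi_j:S\to\partial K_j$ be dilation by $1+1/j$ followed by projection to $K_j$. It is onto, stretches lengths by at most $1+1/j$, and tends uniformly to the identity. Limits of visible points of $K_j$ are visible points of $K$. Hence the race margins $p_j$ of the sets $\varphi_j(Z)$ satisfy $\limsup p_j\le p$. Along a subsequence the $n$ chosen starting points converge to points of $Z$, and Lemma~\ref{lem:limit} finishes the proof. \hfill$\blacksquare$

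\subsection{Proof of optimality for one defender}
Let $N=1$, so that $\Theta=\psi(E)$. At the critical points of Lemma~\ref{lem:index} we have $\Theta\le\bar T^2+1$, so $\Theta=E$ and $\lambda=1$. Criticality in $B$ is then \eqref{eq:snell}. These points are therefore extremals, and their values are $(\theta^2-1)T^2$. Put
\[
T_0=\frac{\Delta}{\sigma(1-\nu)} .
\]

\begin{lemma}[Shadow plan]\label{lem:shadow}
If $c(y)\ge0$, then $d(D,\pi(A))\ge\rho+(1-\nu)h/\nu$, and every feasible extremal for $y$ has $T\le T_0$.
\end{lemma}
\begin{proof}
Put $d_0=d(D,\pi(A))$. For visible $B$, follow a fixed shortest path to $\pi(A)$ and then the shadow of the segment $[A,B]$. This curve can be parametrized on $[0,1]$, continuously in $B$, with speed at most $d_0+L$. Let $B$ range over $\{s\ge s_1\}$, where $s_1\in(0,\sigma/4)$ is a regular value of $s$. Sampling gives a plan on which $F_y\le(d_0+L)^2-T^2$. Since $L\ge h$, its maximum is negative unless the first claim holds.

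For a feasible extremal $h\ge\sigma L$, and so $\Delta\ge d_0\ge\sigma(1-\nu)T$.
\end{proof}

For vectors in the unit ball, define $[v,v']\ge0$ by
\begin{equation}\label{eq:bracket}
[v,v']^2=2-2\ip{v}{v'}=2-|v|^2-|v'|^2+|v-v'|^2 .
\end{equation}
The following condition says that the intruder's headings spread less than the defender's.

\smallskip\noindent\textbf{(H)} \emph{There is $\omega\in(0,1)$ such that any two feasible extremals for the same $(A,D,\rho)$, of durations at most $T_0$, satisfy $|u-u'|\le\omega[v,v']$.}

\smallskip\noindent Equivalently,
\begin{equation}\label{eq:H}
\ip{u}{u'}-\ip{v}{v'}\ge(1-\omega^2)\big(1-\ip{v}{v'}\big).
\end{equation}

\begin{lemma}[Defender's guarantee]\label{lem:suff}
Assume (H). If $(A,D,\rho)$ has a feasible extremal $\gamma$, the defender can guarantee $\rho$.
\end{lemma}
\begin{proof}
Suppose first that $\theta<1$ and $\rho>0$. Put $y(t)=(A+\nu tu,\gamma(t),\rho)$ for $0\le t<L/\nu$. The rest of $\gamma$ is a feasible extremal for $y(t)$. For some $t_1$ near $L/\nu$, the defender is at distance less than $\rho$ from the shadow. For all small $\delta$, the path $y([0,t_1])$ lies in $Y$, and $c(y(t_1))<0$ by Lemma~\ref{lem:shadow}.

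Suppose $c(y(0))>0$, and let $t_0$ be the first zero of $c(y(t))$. A supporting point $x$ at $y(t_0)$ is a unit-speed extremal, with data $T',u',v'$. By Lemma~\ref{lem:shadow}, (H) applies to it and to the rest of $\gamma$. From \eqref{eq:grad} and \eqref{eq:H}, at $t_0$,
\[
\frac{d}{dt}F_{y(t)}(x)\ge2T'(1-\omega^2)(1-\theta)>0 .
\]
By \eqref{eq:support}, $c(y(t))<0$ just before $t_0$, a contradiction. So $c(y(0))\le0$, and Lemma~\ref{lem:def} applies.

In general, an extremal and its state depend continuously on $(B,e,L,\rho)$, through
\begin{equation}\label{eq:param}
\begin{gathered}
u=\nu e-\sqrt{1-\nu^2|e|^2}\,\nn,\\
A=B-Lu,\qquad D=\exp_B(-Te).
\end{gathered}
\end{equation}
Replace $e$ by $(1-1/j)e$ and $\rho$ by $\rho+1/j$, and use Lemma~\ref{lem:limit}.
\end{proof}

\begin{lemma}[Intruder strategy]\label{lem:nec}
Assume (H). If $(A,D,\rho)$ has no feasible extremal, the intruder can guarantee some payoff greater than $\rho$.
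\end{lemma}
\begin{proof}
By compactness of $\{s\ge\sigma\}$, there is also no feasible extremal for some $\rho_0>\rho$. Fix a small $\delta$ and put $y_0=(A,D,\rho_0)$. Then $c(y_0)>0$, since otherwise a supporting point would be feasible.

There is $0<\beta\le\min(\eta/4,c(y_0))$ such that any two supporting points at any $y$ with $0\le c(y)\le\beta$ satisfy
\begin{equation}\label{eq:almost}
\ip{v}{v'}-\ip{u}{u'}\le\delta^2/4 .
\end{equation}
Otherwise a limit would give two unit-speed extremals, at a point with $c=0$, that violate \eqref{eq:H}. Their durations are at most $T_0$ by Lemma~\ref{lem:shadow}, so this is impossible.

The intruder takes $\tau$ small and, for $j\ge1$, tracks
\[
y_j=\big(A(j\tau),\,D((j-1)\tau),\,\rho_0-\delta j\tau\big).
\]
At time $j\tau$ it knows the last two entries of $y_{j+1}$ and chooses the first. We show that, while $h\ge2\delta$, it can keep $c(y_j)\ge\beta/4$ and lower $h$ by at least $\nu\sigma\tau/2$ at each step.

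If $c(y_j)\ge\beta/2$, it flies towards its shadow. Both claims hold because $c$ is Lipschitz. Otherwise, writing $A$ for its current position, it chooses $A'$ to maximize $c(y_{j+1})$ over the ball $|A'-A|\le\nu\tau$. All candidates have $0\le c\le\beta$.

Let $A''$ be in that ball. Apply \eqref{eq:support} at the candidate $A'+t(A''-A')$, with $y'=y_{j+1}$. By maximality and \eqref{eq:grad}, letting $t\downarrow0$ gives a supporting point at $y_{j+1}$ with $\ip{u}{A''-A'}\le0$. By the minimax theorem, some convex combination $w=\sum\alpha_lT_lu_l$ over supporting points at $y_{j+1}$ satisfies $\ip{w}{A''-A'}\le0$ for all $A''$ in the ball.

Put $\hat T=\sum\alpha_lT_l$, so that $\hat T\ge\max(\delta,|w|)$. Each $u_l$ points from $A'$ to a point of $K$, so
\[
\ip{u_l}{\nabla h(A')}\le-h(A')/L_l\le-\sigma/2 .
\]
Thus $w\ne0$, and $A'=A+\nu\tau w/|w|$. Convexity of $h$ now gives $h(A')\le h(A)-\nu\sigma\tau/2$.

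Let $q=\sum\alpha_lT_lv_l$. Expanding $|q|^2-|w|^2$ and using \eqref{eq:almost} gives $|q|\le|w|+\delta\hat T/2$. Average \eqref{eq:support} over these supporting points, with $y'=y_j$. By \eqref{eq:grad},
\begin{align*}
c(y_j)-c(y_{j+1})&\le2\tau\big(|q|-|w|-\delta\hat T\big)+O(\tau^2)\\
&\le-\delta^2\tau+O(\tau^2)\le0 .
\end{align*}
This proves both claims.

Within time $\bar t=2h(A(0))/(\nu\sigma)$ we reach a sample with $h<2\delta$ and $c(y_j)>0$. The intruder then flies to its shadow. By Lemma~\ref{lem:shadow}, the payoff is at least $\rho_0-\delta\bar t-\tau-2\delta/\nu$. This exceeds $\rho$ for small $\delta$ and $\tau$.
\end{proof}

It remains to verify (H). Let $\kappa$ be the largest principal curvature of $S$. Choose $\Lambda\ge1$ such that any two geodesics from a common point, with initial velocities $v,v'$ of norm at most $1$, have velocities within $\Lambda|v-v'|$ of each other in $\R^n$ at all times up to $3\Delta$.

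\begin{lemma}[Slow intruder]\label{lem:slow}
Condition (H) holds if $\nu\le1/2$ and $\nu(\Lambda+3\kappa\Delta)<1$.
\end{lemma}
\begin{proof}
Here $T_0\le T_0/\sigma\le3\Delta$. By \eqref{eq:param}, $A+\nu Le=B+sL\nn$, whose shadow is $B$. Since $\pi$ is $1$-Lipschitz, two extremals as in (H) satisfy $|Lu-L'u'|\le\nu|Le-L'e'|$. Squaring and using $|e|,|e'|\le1$ gives
\[
\sigma^2(L-L')^2+LL'|u-u'|^2\le\nu^2LL'[e,e']^2 .
\]
Hence $|u-u'|\le\nu[e,e']$. Since $L,L'\le\nu T_0$, also $|T-T'|\le3\nu\Delta[e,e']$.

The geodesics have acceleration at most $\kappa$ in $\R^n$, so $|e-e'|\le\Lambda|v-v'|+\kappa|T-T'|$. Speeds are constant, so \eqref{eq:bracket} gives the same inequality with $[e,e']$ and $[v,v']$. Thus (H) holds with $\omega=\nu\Lambda/(1-3\nu\kappa\Delta)<1$.
\end{proof}

\begin{lemma}[Nearly round bodies]\label{lem:round}
Let $I\subset(0,1)$ be compact. Then (H) holds for all $\nu\in I$ on all smooth convex bodies sufficiently $C^3$-close to the unit ball.
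\end{lemma}
\begin{proof}
By \eqref{eq:param}, the data $z,u,v$ of a feasible extremal are smooth functions of $\zeta=(B,e,L,\rho)$. The bound $T\le T_0$ confines $\zeta$ to a compact set. All constants below are uniform for $\nu\in I$.

On the unit sphere $\gamma\wedge\dot\gamma$ is constant, so $A\wedge u=B\wedge u=\nu D\wedge v$. Also $\ip{u}{A}<0$. Therefore $u=U(A,D,v)$, where
\begin{gather*}
U=b-\sqrt{1-|b|^2}\,A/|A|,\\
b=\nu\big(\ip{A}{D}v-\ip{A}{v}D\big)/|A|^2 .
\end{gather*}
These formulas make sense for all $v$ in the unit ball of $\R^n$, with $b\perp A$ and $|b|\le\nu|v|$. For fixed $A$ and $D$, the form $Q(v,v')=\nu^2\ip{v}{v'}-\ip{b}{b'}$ is thus positive semidefinite, and $1-|b|^2\ge\sigma^2+Q(v,v)$. By Cauchy--Schwarz,
\[
\ip{U}{U'}\ge\ip{b}{b'}+\sigma^2+Q(v,v')=\sigma^2+\nu^2\ip{v}{v'} .
\]
That is, $|U-U'|\le\nu[v,v']$.

The functions $U$, $L=-\ip{A}{U}-\sqrt{1-\nu^2|v|^2}$, $B=A+LU$ and $e=P_BU/\nu$ are Lipschitz in $(A,D,v)$. So on the sphere any two parameter points with the same $\rho$ satisfy
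\begin{align*}
|\zeta-\zeta'|&\le C\big(|v-v'|+|z-z'|\big),\\
|u-u'|&\le\nu[v,v']+C|z-z'| .
\end{align*}

Now let $S$ be $C^3$-close to the sphere. Identify the tangent bundles by radial projection, replacing its differential by the isometric factor of its polar decomposition. The geodesic equation $\ddot\gamma=-\II(\dot\gamma,\dot\gamma)\nn$ is $C^1$-close to that of the sphere. So $z,u,v$ differ from their spherical versions by functions of $\zeta$ with an arbitrarily small Lipschitz constant $\eps_0$, and $|v|$ is unchanged. For two extremals on $S$ with the same state and tolerance, the inequalities above and \eqref{eq:bracket} give
\begin{align*}
|\zeta-\zeta'|&\le C|v-v'|+C'\eps_0|\zeta-\zeta'|,\\
|u-u'|&\le\nu[v,v']+C'\eps_0|\zeta-\zeta'| .
\end{align*}
Since $|v-v'|\le[v,v']$, (H) holds with $\omega=\nu+O(\eps_0)$.
\end{proof}

\smallskip\noindent\emph{Proof of Theorem~\ref{thm:one}.}
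Let $\nu_K$ be the largest number in $[0,1]$ such that (H) holds for all $0<\nu<\nu_K$. It is positive by Lemma~\ref{lem:slow}, whose constants are uniform near a ball. Lemma~\ref{lem:round} then gives the claims about balls.

Let $\nu<\nu_K$. The set of tolerances with a feasible extremal is closed. It contains $\Delta$ by Lemma~\ref{lem:nec}, since no payoff exceeds $\Delta$. Lemmas~\ref{lem:suff} and~\ref{lem:nec} show that its minimum $V$ is the value. Setting $\rho=0$ in \eqref{eq:param} gives \eqref{eq:win}.

Finally let $V>0$. For $0\le\rho<V$ there is no feasible extremal, so $c(z,\rho)>0$. Hence $c(z,V)\ge0$. If some extremal for $V$ has $\theta<1$, the proof of Lemma~\ref{lem:suff} gives $c(z,V)\le0$. A supporting point at $(z,V)$ then has unit speed. \hfill$\blacksquare$

\section{Examples}
\subsection{The simplex}
\noindent\emph{Proof of Theorem~\ref{thm:team}(c).}
Let $D$ be a vertex of a regular simplex, and put the origin $O$ at the center of the opposite facet $\Phi$. Unfold each of the other $n$ facets outwards into the hyperplane of $\Phi$. The images of $D$ are $\ell q_1,\dots,\ell q_n$ for some $\ell>0$, where the $q_i$ are unit vectors with $\sum q_i=0$ and $\ip{q_i}{q_j}=-1/(n-1)$ for $i\ne j$.

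A path from $D$ to $B\in\Phi$ that first enters $\Phi$ through its $i$th side has length at least $|\ell q_i-B|$. This length is attained, because $\Phi$ and the unfolded facet form a convex set. So there are exactly $n$ shortest paths from $D$ to $O$, and they meet only at their ends. Averaging over $i$ gives $d(D,B)^2\le\ell^2+|B|^2$.

Place $A$ above $O$ at a height $h<\nu\ell$, so small that only $\Phi$ is visible. Put $p_0=\ell-h/\nu$. Since
\[
(p_0+|A-B|/\nu)^2\ge\ell^2+|B|^2/\nu^2\quad(B\in\Phi),
\]
we have $p(A,\{D\})=p_0$, attained at $O$.

Let $n-1$ defenders start at $D$ and use any strategy. The intruder descends for time $t_1=h/(2\nu)$. Each defender is then either farther than $\ell-t_1$ from $O$, or at distance $t_1$ along one of the $n$ shortest paths. Some path, say the $n$th, has no defender of the second kind. The intruder now flies to $B=rq_n$, with $r>0$ small, which takes time $t_1+O(r^2)$.

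Consider a defender of the second kind, on path $i\ne n$. Its shortest path to $O$ is unique, and its shortest paths to $B$ converge to that one as $r\to0$. Prolonged back to $D$, they therefore enter $\Phi$ through side $i$. Its distance to $B$ is thus at least
\[
|\ell q_i-rq_n|-t_1\ge\ell-t_1+r/(n-1).
\]
For small $r$ the same lower bound holds for defenders of the first kind. The payoff is at least $p_0+r/(n-1)-O(r^2)>p_0$. \hfill$\blacksquare$

\begin{remark}[The race margin is not always the value]\label{rem:gap}
On any smooth body, let $O$ be a farthest point from a lone defender, at distance $\ell$. Place $A$ on the normal at $O$, at a height $h<\nu\ell$. Then $p=\ell-h/\nu$. After half of the descent, the defender has either fallen behind or has a unique shortest path to $O$. In the second case, aiming slightly beyond $O$ along that path gains at first order and costs only at second order. So the defender cannot guarantee $p$.
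\end{remark}

\subsection{The ball}
Let $K$ be the unit ball, $\nu<1$ and $R=|A|$. Let $\phi$ be the angle between $A$ and a lone defender. An extremal ending at an angle $\beta$ from the shadow runs along a great circle through the shadow. It starts at arc length $\frac12(T^2)'(\beta)-\beta$ on the other side. By \eqref{eq:convex}, as $s$ falls from $1$ to $\sigma$, this length increases from $0$ to $\rho+W(R)$, where
\[
W(R)=\frac{\sqrt{R^2-\nu^2}-\sigma}{\nu}-\cos^{-1}\frac{\nu}{R}+\cos^{-1}\nu .
\]
Theorem~\ref{thm:one} gives $V=\max(0,\phi-W(R))$, in agreement with the planar solution \cite{local}. When $V>0$ and $\phi$ is near $\pi$, the optimal geodesic is longer than half a great circle.

For $N\ge2$ the value is $p^+$ at every state. Indeed, in the proof of Theorem~\ref{thm:team}, either the nearest defenders have unique shortest paths to $B$, or all defenders are at the antipode of $B$. In the second case $\mathcal E$ is a sphere, and every point of its convex hull lies between two of its points. Lemma~\ref{lem:balance} applies in both cases.

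\section{Conclusion}
This paper treats perimeter defense against an aerial intruder on closed convex surfaces. For $\nu\le1$, the race margin determines the value for $n$ suitably launched defenders on every convex body in $\R^n$, and the number $n$ is optimal. For one defender on a smooth body with $\nu<\nu_K$, the value is given by geodesics satisfying \eqref{eq:snell}, whether or not they are shortest.

The one-defender problem is not settled in full. When $\nu\ge\nu_K$ we obtain its value only where Theorem~\ref{thm:team}(b) or condition (H) applies, and we do not treat a lone defender on a nonsmooth body.

\end{document}
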